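# Forward-backward splitting without cocoercivity in real $L_p$ spaces with $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $0\in(A+B)z$ in a separable real $L_p$ space with $1<p<\infty$ and $p\ne2$. Here $B$ is $m$-accretive, $A$ is accretive and Lipschitz continuous, and a solution is assumed to exist. We prove that the classical forward-backward algorithm with step sizes $\lambda_n=\lambda/\sqrt n$ converges weakly to a solution for every $\lambda>0$. It needs no cocoercivity, correction step, averaging, linesearch or knowledge of the Lipschitz constant. For $p=2$, the corresponding statement is false for every choice of step sizes. The result extends to $\lambda_n=\lambda n^{-\beta}$ with $\beta$ slightly below $1/2$, the residual is $O((\sum_{k\le n}\lambda_k^2)^{-1/2})$, and a Halpern type variant converges strongly. Applications are given to variational inequalities and to Mann's iteration for Lipschitz pseudocontractions on sunny nonexpansive retracts.

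**Keywords:** accretive operator; forward-backward algorithm; Tseng's splitting method; $L_p$ space; weak and strong convergence

**Mathematics Subject Classification:** 47H06, 47H09, 47J25, 46E30

## 1. Introduction

Let $E$ be a real Banach space. We consider the inclusion problem

$$\text{find } z\in E \text{ such that } 0\in(A+B)z, \tag{1.1}$$

where $A$ is single-valued and $B$ is multi-valued. Its simplest splitting method is the *forward-backward algorithm* [15, 21]

$$x_n=J^B_{\lambda_n}(x_{n-1}-\lambda_nAx_{n-1}),\qquad J_\lambda^B:=(I+\lambda B)^{-1}. \tag{1.2}$$

In a Hilbert space, with $B$ maximal monotone, (1.2) converges weakly for suitable step sizes if $A$ is cocoercive. Monotonicity and Lipschitz continuity do not suffice. If $B=0$ and $A$ is the rotation of the plane by a right angle, then every step moves away from the solution. Tseng [25] overcame this by adding a correction:

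$$\begin{cases}y_n=J^B_{\lambda_n}(x_{n-1}-\lambda_nAx_{n-1}),\\ x_n=y_n-\lambda_n(Ay_n-Ax_{n-1}).\end{cases} \tag{1.3}$$

A reflection term serves the same purpose [17, 20].

In Banach spaces, problem (1.1) has two standard formulations. In the first, $A$ and $B$ are monotone operators from $E$ to $E^*$. Shehu [24] carried (1.3) over to 2-uniformly convex, uniformly smooth spaces. Yang, Cholamjiak and Sunthrayuth [27] then obtained weakly and strongly convergent versions that use neither the Lipschitz constant nor a linesearch. The rotation remains an obstruction to the uncorrected method in this formulation (see Example 5.2).

In the second formulation, $A$ and $B$ are accretive operators from $E$ to $E$, and (1.2) makes sense as it stands. López et al. [16] and Cholamjiak [10] proved convergence theorems for (1.2) and its Halpern type variants, assuming that $A$ is inverse strongly accretive, that is, cocoercive. The same assumption is made for variational inequalities in [2]. Without it, a standard remedy is a regularization term that dominates the error of the forward step [7, 9]. Since [27] is motivated by the cocoercivity assumption in [10], but removes it in the monotone formulation, the following question remains.

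**Question.** *What must be added to (1.2), when $B$ is $m$-accretive and $A$ is only accretive and Lipschitz continuous, to obtain convergence without a linesearch and without knowing the Lipschitz constant?*

We show that in separable real $L_p$ spaces with $1<p<\infty$ and $p\ne2$, nothing has to be added. If (1.1) has a solution, then

$$x_n=J^B_{\lambda/\sqrt n}\Big(x_{n-1}-\frac{\lambda}{\sqrt n}Ax_{n-1}\Big) \tag{1.4}$$

converges weakly to a solution for every $\lambda>0$. Thus $p=2$ is the only exponent in $(1,\infty)$ for which the method must be modified. This is not because cocoercivity becomes automatic: $I-\lambda A$ can fail to be nonexpansive for every $\lambda>0$ (Example 5.1).

Nor is the result a consequence of summable errors. One can view (1.2) as the proximal point algorithm for $A+B$ with errors $\lambda_n(Ax_n-Ax_{n-1})$, whose natural size is $\lambda_n^2$. But $\sum\lambda_n^2=\infty$ is necessary even when $A=0$ (Example 5.3). We prove that for $p\neq 2$ these errors cancel, so that their total effect is governed by $\sum\lambda_n^{2+\kappa}$ for some $\kappa>0$ depending only on $p$.

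The closest earlier results known to us concern dynamics rather than splitting. Glück [11] proved that contractive, eventually norm continuous *linear* semigroups on real $L_p$ converge strongly when $p\notin\{1,2,\infty\}$. Lemmens and van Gaans [14] proved that bounded orbits of nonexpansive self-maps of a *finite-dimensional* strictly convex space converge to periodic orbits, provided the space has no 1-complemented Euclidean plane. Our setting is nonlinear and infinite-dimensional, and the flow of $A+B$ may have nonconstant periodic orbits. Our rigidity lemma is a quantitative form of two known phenomena: the lattice structure of fixed spaces of contractions on $L_p$ [1, 4], and the positivity of the numerical index of real $L_p$ [18]. We also use the two-index inequality of nonlinear semigroup theory [13] and the idea of almost-orbits [19].

Section 2 collects notation and known facts. Section 3 contains the algorithms and their analysis. Section 4 gives applications, and Section 5 gives examples concerning the hypotheses.

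## 2. Preliminaries

Let $E=L_p(\mu)$ be a separable real space with $1<p<\infty$. This includes $\ell_p^d$, $\ell_p$ and $L_p(\Omega)$ for open $\Omega\subset\mathbb R^d$. Put $q=p/(p-1)$ and $r=\max\{p,q\}$. We write $\langle x,f\rangle$ for the pairing of $E$ and $E^*=L_q(\mu)$, and use the duality mapping

$$Jx=|x|^{p-1}\operatorname{sgn}x.$$

Its inverse is the corresponding mapping of $L_q(\mu)$. With $\nu=\min\{1,p-1\}$, we have

$$\|x+y\|^p\ge\|x\|^p+p\langle y,Jx\rangle, \tag{2.1}$$

$$\|Jx-Jy\|\le C(\|x\|+\|y\|)^{p-1-\nu}\|x-y\|^\nu. \tag{2.2}$$

Unless stated otherwise, $C>0$ and $\kappa\in(0,1]$ denote constants depending only on $p$. They may change from line to line.

**Definition 2.1.** An operator $T:E\to2^E$ is *accretive* if $\langle v-v',J(x-x')\rangle\ge0$ whenever $v\in Tx$ and $v'\in Tx'$. It is *$m$-accretive* if, in addition, $I+hT$ is onto for some, and hence all, $h>0$.

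By (2.1), accretivity implies

$$\|x-x'\|\le\|x-x'+h(v-v')\|,\qquad h>0. \tag{2.3}$$

The resolvents of an $m$-accretive operator are therefore nonexpansive mappings on $E$. We call a point $x$ *$\delta$-fixed* by a mapping $R$ if $\|Rx-x\|\le\delta$.

**Lemma 2.2.** *Let $X$ be $E$ or $E^*$, let $x,y\in X$ with $\|x\|\le1$, and let $0\le\varepsilon\le2$. Let $\ell\in X^*$ satisfy $\|\ell\|\le1$ and $\ell(x)=\|x\|$. If $\|y\|\le\|x\|+\varepsilon$ and $\ell(y)\ge\|x\|-\varepsilon$, then $\|x-y\|\le C\varepsilon^{1/r}$.*

*Proof.* Both vectors lie in the ball of radius $a=\|x\|+\varepsilon\le3$, and their midpoint has norm at least $a-3\varepsilon/2$. The modulus of convexity of $X$ is of power type $r$ [12]. Hence $\|x-y\|^r\le Ca^{r-1}\varepsilon$. □

**Lemma 2.3.** *Let $P$ be a linear operator on $E$ with $\|P\|\le1$. If $\|x\|\le1$ and $x$ is $\delta$-fixed by $P$, then $Jx$ is $C\delta^\kappa$-fixed by $P^*$. The same holds with $E$ and $J$ replaced by $E^*$ and $J^{-1}$.*

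*Proof.* The assertion is immediate if $\delta\ge1$ or $\|x\|\le\delta^{1/2}$. Otherwise $\|P^*Jx\|\le\|Jx\|$ and $\langle x/\|x\|,P^*Jx\rangle\ge\|Jx\|-\delta^{1/2}$, so Lemma 2.2 applies in $E^*$. □

**Lemma 2.4.** [3, Chapter 6] *A Lipschitz mapping $E\to E$ is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure on $E$, centered or not.*

**Lemma 2.5.** *The following statements hold in $E$.*

(i) [6] *If $R:E\to E$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Ry_n\to0$, then $Ry=y$.*

(ii) [22] *If $U_n:E\to E$ are nonexpansive and $y_n=U_ny_{n-1}$, then $\lim_n\langle y_n,J(z-z')\rangle$ exists for all common fixed points $z,z'$ of the $U_n$.*

(iii) [23] *If $T$ is $m$-accretive and $T^{-1}0\ne\emptyset$, then for each $u\in E$ the strong limit $Qu=\lim_{t\to\infty}(I+tT)^{-1}u$ exists and belongs to $T^{-1}0$.*

**Lemma 2.6.** [26] *Let $a_n\ge0$ satisfy $a_n\le(1-\alpha_n)a_{n-1}+\alpha_nb_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

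## 3. Main results

**Assumption 3.1.**

*(A1) $E$ is a separable real $L_p$ space with $1<p<\infty$ and $p\ne2$.*

*(A2) $B:E\to2^E$ is $m$-accretive, and $A:\overline{D(B)}\to E$ is accretive and $L$-Lipschitz continuous for some $L>0$.*

*(A3) The solution set $S:=(A+B)^{-1}0$ is nonempty.*

Put $T=A+B$. For $hL<1$ and $y\in E$, the mapping $x\mapsto J^B_h(y-hAx)$ is a strict contraction of $\overline{D(B)}$. Hence $T$ is $m$-accretive. We write $R_h=(I+hT)^{-1}$. These resolvents appear only in the analysis.

The number $\varepsilon_p>0$ below depends only on $p$ and is fixed in Lemma 3.6. The choice $\beta=1/2$ is always allowed.

---

**Algorithm 1:** Forward-backward algorithm for the accretive inclusion problem

**Step 0.** Choose $\lambda>0$, $\beta\in[\frac12-\varepsilon_p,\frac12]$ and $x_0\in\overline{D(B)}$. Set $n=1$.

**Step 1.** With $\lambda_n=\lambda n^{-\beta}$, compute

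$$x_n=J^B_{\lambda_n}(x_{n-1}-\lambda_nAx_{n-1}).$$

Replace $n$ by $n+1$ and repeat Step 1.

---

The restriction $p\ne2$ enters the analysis only through the first lemma.

**Lemma 3.2.** *Assume (A1). Let $P$ and $M$ be linear operators on $E$ of norm at most $1$, and suppose that*

$$|\langle Mh,JPh\rangle|\le\delta\|h\|^p,\qquad h\in E, \tag{3.1}$$

*where $\delta>0$. If $f$ and $g$ lie in the unit ball and are $\delta$-fixed by $P$, then $|\langle Mf,Jg\rangle|\le C\delta^\kappa$.*

*Proof.* We may assume that $\delta\le1$ and $\|f\|,\|g\|\le1/2$. Write pointwise $f=\varrho\cos\varphi$ and $g=\varrho\sin\varphi$, with $\varrho\ge0$. Then $\|\varrho\|\le1$.

*Step 1: odd harmonics.* For $a>0$, put $\psi_a(t)=|\cos t|^a\operatorname{sgn}\cos t$ and $c_k(a)=\frac1{2\pi}\int_0^{2\pi}\psi_a(t)\cos kt\,dt$. Since $\psi_a$ is even,

$$\frac1{2\pi}\int_0^{2\pi}\psi_a(\chi-t)\cos(kt-s)\,dt=c_k(a)\cos(k\chi-s). \tag{3.2}$$

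Clearly $c_1(a)>0$. The function $\psi_a$ is absolutely continuous, and $\psi_a'(t)\cos t=-a\psi_a(t)\sin t$ almost everywhere. Comparing Fourier coefficients gives

$$c_{k+2}(a)=\frac{a-k}{a+k+2}\,c_k(a).$$

If $0<a<1$, then $c_3(a)\ne0$, and the ratio has modulus at least $(k-1)/(k+3)$. Therefore $|c_k(a)|\ge8|c_3(a)|k^{-2}$ for odd $k\ge3$.

Fix an odd $k\ge1$. Put $(k_1,k_2)=(k,1)$ if $p<2$, and $(k_1,k_2)=(1,k)$ if $p>2$. For each $t$, the vector $\varrho\cos(\varphi-t)=f\cos t+g\sin t$ is $2\delta$-fixed by $P$. By Lemma 2.3, $\varrho^{p-1}\psi_{p-1}(\varphi-t)$ is $C\delta^\kappa$-fixed by $P^*$. Integrating as in (3.2), we see that for every $s$,

$$\varrho^{p-1}\cos(k_1\varphi-s)\quad\text{is}\quad\frac{C\delta^\kappa}{|c_{k_1}(p-1)|}\text{-fixed by }P^*.$$

The image of this vector under $J^{-1}$ is $\varrho\,\psi_{q-1}(k_1\varphi-s)$. Apply Lemma 2.3 in $E^*$, and then (3.2) with frequency $k_2$. The frequency $k$ is used with whichever of $p-1$ and $q-1$ lies in $(0,1)$. Hence, for every $s$,

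$$\varrho\cos(k\varphi-s)\quad\text{is}\quad Ck^2\delta^\kappa\text{-fixed by }P. \tag{3.3}$$

*Step 2: disjoint vectors.* Let $K,N$ be positive integers. Divide $\mathbb R/2\pi\mathbb Z$ into $2K$ equal half-open arcs $I_1,\dots,I_K,I_1+\pi,\dots,I_K+\pi$. Let $\Gamma$ be the set of points within distance $N^{-1/2}$ of an endpoint. Averaging over rotations shows that the partition can be chosen so that

$$\int_{\{\varphi\in\Gamma\}}\varrho^p\,d\mu\le CKN^{-1/2}.$$

Put $\chi_j=\mathbf 1_{I_j}-\mathbf 1_{I_j+\pi}$ and $e_j=\varrho\,\chi_j(\varphi)$. The vectors $e_1,\dots,e_K$ have disjoint supports.

The $N$th Fejér mean $H_j$ of $\chi_j$ has only odd frequencies and satisfies $|H_j|\le1$. By (3.3), $\varrho H_j(\varphi)$ is $CN^3\delta^\kappa$-fixed by $P$. Also $|H_j-\chi_j|\le CN^{-1/2}$ outside $\Gamma$, so

$$\|e_j-\varrho H_j(\varphi)\|\le CKN^{-1/(2p)}.$$

Taking $N=\lceil\delta^{-\kappa/4}\rceil$ and then decreasing $\kappa$, we find that every $e_j$ is $CK\delta^\kappa$-fixed by $P$.

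*Step 3: matrix entries.* Put $m_{ij}=\langle Me_i,Je_j\rangle$. By (3.1) and (2.2), $|\langle Mh,Jh\rangle|\le CK\delta^\kappa$ for $h=e_i+te_j$ with $0\le t\le2$. In particular, $|m_{ii}|\le CK\delta^\kappa$. For $i\ne j$, disjointness gives

$$\langle Mh,Jh\rangle=m_{ii}+t^{p-1}m_{ij}+t\,m_{ji}+t^pm_{jj}.$$

Use $t=1$ and $t=2$. Since $2^{p-1}\ne2$, we get $|m_{ij}|\le CK\delta^\kappa$ for all $i,j$.

Choose $t_j\in I_j$, and put $f'=\sum_j(\cos t_j)e_j$ and $g'=\sum_j(\sin t_j)e_j$. Then $\|f-f'\|,\|g-g'\|\le\pi/K$, and therefore

$$|\langle Mf,Jg\rangle|\le|\langle Mf',Jg'\rangle|+CK^{-\nu}\le CK^3\delta^\kappa+CK^{-\nu}.$$

The choice $K=\lceil\delta^{-\kappa/4}\rceil$ proves the lemma. □

**Lemma 3.3.** *Assume (A1), and let $\delta>0$. Let $R,F:E\to E$ be nonexpansive mappings such that*

$$|\langle Fx-Fy,J(Rx-Ry)\rangle|\le\delta\|x-y\|^p,\qquad x,y\in E.$$

*If $z_1,\dots,z_4$ are $\delta$-fixed by $R$ and have mutual distances at most $1$, then*

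$$|\langle Fz_1-Fz_2,J(z_3-z_4)\rangle|\le C\delta^\kappa.$$

*Proof.* The left side is at most $1$, so we may assume that $\delta$ is smaller than a constant depending on $p$.

Suppose that $x,y$ are $\varepsilon$-fixed by $R$, where $\varepsilon\le1$ and $d=\|y-x\|\le1$. Let $\ell$ be a norming functional of $y-x$, and let $w=x+t(y-x)$ with $0\le t\le1$. Then

$$\|Rw-x\|\le td+\varepsilon,\qquad \ell(Rw-x)\ge d-\|y-Rw\|\ge td-\varepsilon.$$

By Lemma 2.2, $w$ is $C\varepsilon^{1/r}$-fixed.

Put $f=z_1-z_2$ and $g=z_3-z_4$. For $0<\eta\le1/2$ and $\|\xi\|\le\delta$, define

$$y(a,b)=\xi+(1-\eta)(z_2+af)+\eta(z_4+bg),\qquad(a,b)\in[0,1]^2.$$

Two applications of the preceding observation show that all these points are $\delta_1$-fixed by $R$. Here $\delta_1=C\delta^\kappa$ does not depend on $\eta$ or $\xi$. Take $\eta=\delta_1^{1/2}$.

A nondegenerate Gaussian measure gives positive mass to every ball. By Lemma 2.4 and Fubini's theorem, we can therefore choose $\xi$ so that $R$ and $F$ are Gâteaux differentiable at $y(a,b)$ for almost every $(a,b)$. Their derivatives $P=P(a,b)$ and $M=M(a,b)$ have norm at most $1$ and satisfy (3.1).

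Let $\ell_f,\ell_g$ be norming functionals of $f,g$, and put

$$\varepsilon_f=\|f\|-\ell_f(Pf),\qquad\varepsilon_g=\|g\|-\ell_g(Pg).$$

These functions of $(a,b)$ take values in $[0,2]$. For almost every $b$,

$$(1-\eta)\int_0^1Pf\,da=Ry(1,b)-Ry(0,b),$$

and the right side is within $2\delta_1$ of $(1-\eta)f$. Hence $\iint\varepsilon_f\le4\delta_1$. Integrating first in $b$ gives, in the same way, $\iint\varepsilon_g\le2\delta_1/\eta=2\delta_1^{1/2}$.

By Lemma 2.2, $\|Pf-f\|\le C\varepsilon_f^{1/r}$ and $\|Pg-g\|\le C\varepsilon_g^{1/r}$. Applying Lemma 3.2 pointwise and then Jensen's inequality, we obtain

$$\iint|\langle Mf,Jg\rangle|\,da\,db\le C\delta^\kappa.$$

Finally,

$$(1-\eta)\iint Mf\,da\,db=\int_0^1\big(Fy(1,b)-Fy(0,b)\big)\,db,$$

and this vector is within $2(\eta+\delta)$ of $Fz_1-Fz_2$. The assertion follows. □

We next apply Lemma 3.3 in a space of finite trajectories, which is again an $L_p$ space.

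**Lemma 3.4.** *Let Assumption 3.1 hold with $L=1$ and $0\in S$. Let $0<h\le\delta\le1$ and $G>0$, and let $k$ be an integer with $hk\ge\delta^{-2}$. Suppose that four sequences $(f^i_j)_{j=0}^k$, $1\le i\le4$, in $\overline{D(B)}$ satisfy $\|f^i_j\|\le G$ and, for $j\geq1$,*

$$\|f^i_j-f^i_{j-1}\|\le Gh,\qquad\|f^i_j-R_hf^i_{j-1}\|\le Gh\delta^2.$$

*Then*

$$\Big|\frac1k\sum_{j=1}^k\langle Af^1_j-Af^2_j,J(f^3_j-f^4_j)\rangle\Big|\le CG^p\delta^\kappa. \tag{3.4}$$

*Proof.* Replacing $A,B$ by $c^{-1}A(c\,\cdot),c^{-1}B(c\,\cdot)$ with $c=2G$, and dividing the sequences by $c$, we may assume that $G=1/2$. Equip $\mathcal E=E^k$ with the norm $(k^{-1}\sum_j\|f_j\|^p)^{1/p}$. This space satisfies (A1).

Put $\theta=h\delta$. For $f\in\mathcal E$, define

$$u_0=0,\qquad u_j=R_h\big((1-\theta)u_{j-1}+\theta f_j\big),$$

and set $\mathcal Rf=(u_j)_{j=1}^k$ and $\mathcal Ff=(Au_j)_{j=1}^k$. Let $(u_j')$ correspond to another input $f'$. By (2.1), the accretivity of $B$ and the convexity of $\|\cdot\|^p$,

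$$\|u_j-u_j'\|^p+ph\langle Au_j-Au_j',J(u_j-u_j')\rangle\le(1-\theta)\|u_{j-1}-u_{j-1}'\|^p+\theta\|f_j-f_j'\|^p.$$

Summing over $j$ yields

$$\theta\|\mathcal Rf-\mathcal Rf'\|^p+ph\langle\mathcal Ff-\mathcal Ff',J(\mathcal Rf-\mathcal Rf')\rangle\le\theta\|f-f'\|^p.$$

The pairing is nonnegative because $A$ is accretive. Thus $\mathcal R$ and $\mathcal F$ are nonexpansive, and the pairing is at most $\delta\|f-f'\|^p$.

Now let $f$ be one of the four sequences, regarded as an element of $\mathcal E$ by omitting $f_0$. Then

$$\|u_j-f_j\|\le(1-\theta)\|u_{j-1}-f_{j-1}\|+\theta h+h\delta^2.$$

Since $\theta h+h\delta^2\le2\theta\delta$, it follows that $\|u_j-f_j\|\le(1-\theta)^j+2\delta$. Consequently,

$$\|\mathcal Ff-(Af_j)_j\|\le\|\mathcal Rf-f\|\le(\theta k)^{-1/p}+2\delta\le3\delta^{1/p}.$$

Lemma 3.3 in $\mathcal E$, with $3\delta^{1/p}$ in place of $\delta$, gives (3.4). □

For a nonincreasing sequence of positive step sizes, write

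$$\tau_n=\sum_{j=1}^n\lambda_j,\qquad s_n=\sum_{j=1}^n\lambda_j^2.$$

The next lemma bounds the speed of a perturbed proximal sequence. It uses only (2.3).

**Lemma 3.5.** *Suppose that*

$$y_j+\lambda_jv_j=y_{j-1}+e_j,\qquad v_j\in Ty_j,\qquad j>m. \tag{3.5}$$

*Let $\rho\ge\lambda_{m+1}$, let $n$ satisfy $s_{n-1}-s_m\ge\rho^2$, and put*

$$W=\{j:m\le j\le n,\ s_j\ge s_{n-1}-2\rho^2\}.$$

*Assume that $\|e_j\|\le K\lambda_j^2$ for $j\in W\setminus\{m\}$, and that $\|y_i-y_j\|\le\omega$ for all $i,j\in W$ with $|\tau_i-\tau_j|\le2\rho$. Then*

$$\frac{\|y_n-y_{n-1}\|}{\lambda_n}\le\frac{3\omega}\rho+3\rho K. \tag{3.6}$$

*Proof.* Consider the pairs $(i,j)\in W^2$ with $j\le i$, $j\le n-1$ and $\tau_i-\tau_j\le2\rho$. For such a pair, put

$$g=\tau_i-\tau_j,\qquad c=(s_n-s_i)+(s_{n-1}-s_j),$$

$$a_{i,j}=\|y_i-y_j\|,\qquad \Psi_{i,j}=\Big(K+\frac\omega{\rho^2}\Big)(3\rho g-g^2)+\frac{\omega c}{\rho^2}.$$

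We prove that $a_{i,j}\le\Psi_{i,j}$ by induction on $i+j$. If $g=0$, then $a_{i,j}=0\le\Psi_{i,j}$. If $g\ge\rho$ or $c\ge\rho^2$, then $a_{i,j}\le\omega\le\Psi_{i,j}$.

In the remaining case, $0<g<\rho$ and $s_j>s_{n-1}-\rho^2$. Hence $i>j>m$, and both $(i-1,j)$ and $(i,j-1)$ are among the pairs considered. Apply (2.3) to $v_i,v_j$ with $h=\lambda_i\lambda_j/(\lambda_i+\lambda_j)$. By (3.5),

$$a_{i,j}\le\frac{\lambda_ja_{i-1,j}+\lambda_ia_{i,j-1}}{\lambda_i+\lambda_j}+K\lambda_i\lambda_j.$$

The same weighted average leaves $g$ unchanged, and increases each of $g^2$ and $c$ by $\lambda_i\lambda_j$. Therefore

$$\Psi_{i,j}=\frac{\lambda_j\Psi_{i-1,j}+\lambda_i\Psi_{i,j-1}}{\lambda_i+\lambda_j}+K\lambda_i\lambda_j,$$

which completes the induction. At $(n,n-1)$ we have $g=\lambda_n$ and $c=0$, and (3.6) follows. □

We now show that the forward-backward iterates follow those of the fully implicit method uniformly in time. An anchor term is included for later use.

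**Lemma 3.6.** *There is $\varepsilon_p\in(0,1/4)$, depending only on $p$, with the following property. Let Assumption 3.1 hold, and let $\lambda_n=\lambda n^{-\beta}$ with $\lambda>0$ and $\frac12-\varepsilon_p\le\beta\le\frac12$. Let $u\in E$, $x_0\in\overline{D(B)}$, and $\alpha_n\in[0,1]$ with $\alpha_n=O(\lambda_n^2)$. Define*

$$x_n=J^B_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)x_{n-1}-\lambda_nAx_{n-1}\big). \tag{3.7}$$

*For each $m$, put $y^m_n=x_n$ for $n\le m$, and*

$$y^m_n=R_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)y^m_{n-1}\big),\qquad n>m. \tag{3.8}$$

*Then $\{x_n\}$ and $\{y_n^m\}$ are bounded, uniformly in $m$, and*

$$\sup_n\|x_n-y^m_n\|=O(m^{-3\varepsilon_p})\qquad\text{as }m\to\infty. \tag{3.9}$$

*Proof.* After a translation, $0\in S$. After replacing $(A,B,\lambda)$ by $(A/L,B/L,\lambda L)$, we have $L=1$. In this proof $C$ may depend on all the data, but not on the indices. Exponents still depend only on $p$. Until Step 4, $\beta\in[1/4,1/2]$ is arbitrary. Note that $s_n\to\infty$.

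*Step 1: speed bounds.* Put

$$V_n=\frac{\|x_n-x_{n-1}\|}{\lambda_n},\qquad G_n=1+\|u\|+\max_{j\le n}\|x_j\|.$$

By (3.7), there is $v_n\in Tx_n$ such that

$$x_n+\lambda_nv_n=x_{n-1}+e_n,\qquad e_n=\alpha_n(u-x_{n-1})+\lambda_n(Ax_n-Ax_{n-1}). \tag{3.10}$$

Here $\|e_n\|\le\lambda_n^2(V_n+CG_n)$. Apply Lemma 3.5 with $\rho=1/6$, starting from a fixed index after which $\lambda_j\le1/6$. For all large $n$,

$$V_n\le CG_n+\tfrac12\max_{j\le n}V_j.$$

Since $G_n\ge1$ is nondecreasing, it follows that for all $n$,

$$V_n+\|v_n\|+\lambda_n^{-2}\|e_n\|\le CG_n. \tag{3.11}$$

Fix a large $m$ and write $y_n=y_n^m$. Since $R_h0=0$, we have $\|y_n\|\le G_m$ for all $n$. The whole sequence $\{y_n\}$ satisfies (3.5) with some $\tilde v_n\in Ty_n$ and errors $\tilde e_n$. These errors are $e_n$ for $n\le m$ and $\alpha_n(u-y_{n-1})$ for $n>m$, so $\|\tilde e_n\|\le CG_m\lambda_n^2$. Lemma 3.5, from the same fixed starting index, gives

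$$\lambda_n^{-1}\|y_n-y_{n-1}\|+\|\tilde v_n\|+\lambda_n^{-2}\|\tilde e_n\|\le CG_m. \tag{3.12}$$

*Step 2: the error sum.* Fix $n>m$, and put $G=G_n$ and $d_j=x_j-y_j$. For $j>m$,

$$(1-\alpha_j)d_{j-1}=d_j+\lambda_j(v_j-\tilde v_j)-\lambda_j(Ax_j-Ax_{j-1}).$$

By (2.1) and the accretivity of $T$,

$$\|d_j\|^p\le\|d_{j-1}\|^p+p\lambda_j\langle Ax_j-Ax_{j-1},Jd_j\rangle.$$

Since $d_m=0$, we obtain

$$\|d_n\|^p\le p\sum_{j=m+1}^n\lambda_j\langle Ax_j-Ax_{j-1},Jd_j\rangle. \tag{3.13}$$

By (3.11), the $j$th term has modulus at most $CG^p\lambda_j^2$.

*Step 3: cancellation on a block.* For $i\ge m$, put

$$h=\lambda_i,\qquad\delta=h^{1/8},\qquad k=\lceil h^{-5/4}\rceil,$$

and suppose that $i+2k\le n$. As $m$ is large, $h\le\delta\le1$ and $hk\ge\delta^{-2}$. Since $\beta\le1/2$, we have $1/i\le Ch^2$. Hence

$$|\lambda_j-h|\le hk/i\le Ch^{7/4},\qquad i\le j\le i+2k. \tag{3.14}$$

For $i<j\le i+2k$, the identity $x_j=R_h(x_j+hv_j)$ and (3.10) give

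$$\|x_j-R_hx_{j-1}\|\le\|e_j\|+|h-\lambda_j|\,\|v_j\|\le CGh^{7/4}\le CGh\delta^2.$$

By (3.12), the same estimate holds for $y_j$.

Let $\kappa$ now be the exponent in (3.4), and put $\ell=\lceil\delta^{\kappa/2}/h\rceil$. Then $\ell\le k$ and $\delta^{\kappa/2}\le\ell h\le2\delta^{\kappa/2}$. Apply Lemma 3.4, with $CG$ in place of $G$, to

$$f_j^1=x_{i+\ell+j},\qquad f^2_j=f^3_j=x_{i+j},\qquad f^4_j=y_{i+j}.$$

This yields

$$\Big|\sum_{j=i+1}^{i+k}\langle Ax_{j+\ell}-Ax_j,Jd_j\rangle\Big|\le CG^pk\delta^\kappa. \tag{3.15}$$

For $0\le l\le\ell$, put

$$\Sigma_l=\sum_{j=i+1}^{i+k}\langle Ax_{j+l}-Ax_{j+l-1},Jd_j\rangle.$$

The sum in (3.15) equals $\Sigma_1+\dots+\Sigma_\ell$. By (2.2), (3.11) and (3.12), $\|Jd_{j+l}-Jd_j\|\le CG^{p-1}(\ell h)^\nu$. If $Jd_j$ is replaced by $Jd_{j+l}$ in $\Sigma_l$, the resulting sum differs from $\Sigma_0$ by at most $2\ell$ terms, each of modulus at most $CG^ph$. Thus

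$$|\Sigma_l-\Sigma_0|\le CG^ph\big(k(\ell h)^\nu+\ell\big).$$

Averaging over $1\le l\le\ell$ and using (3.15), we get

$$|\Sigma_0|\le CG^pkh\Big((\ell h)^\nu+\frac\ell k+\frac{\delta^\kappa}{\ell h}\Big)\le CG^pkh^{1+\kappa_0},\qquad\kappa_0:=\frac{\kappa\nu}{16}.$$

Together with (3.14), this gives

$$\Big|\sum_{j=i+1}^{i+k}\lambda_j\langle Ax_j-Ax_{j-1},Jd_j\rangle\Big|\le CG^pk\big(h^{2+\kappa_0}+h^{11/4}\big)\le CG^p\sum_{j=i+1}^{i+k}\lambda_j^{2+\kappa_0}. \tag{3.16}$$

*Step 4: summation.* Starting from $i=m$, divide the sum in (3.13) into consecutive blocks as in Step 3, for as long as $i+2k\le n$. When this condition first fails, fewer than $2k$ terms remain. They contribute at most $CG^pkh^2\le CG^p\lambda_m^{3/4}$. Hence

$$\|x_n-y_n^m\|^p\le CG_n^p\Big(\lambda_m^{3/4}+\sum_{j>m}\lambda_j^{2+\kappa_0}\Big).$$

Set $\varepsilon_p=\kappa_0/(12p)$. If $\beta\ge\frac12-\varepsilon_p$, then $\beta(2+\kappa_0)-1\ge\kappa_0/4$. Therefore

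$$\|x_n-y^m_n\|\le CG_nm^{-3\varepsilon_p}. \tag{3.17}$$

Fix one large $m$ for which $Cm^{-3\varepsilon_p}\le1/2$. Then $G_n\le1+\|u\|+G_m+G_n/2$ for all $n$, so $\{G_n\}$ is bounded. Now (3.9) follows from (3.17). □

**Theorem 3.7.** *Let Assumption 3.1 hold. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$. Moreover,*

$$\frac{\|x_n-x_{n-1}\|}{\lambda_n}+\operatorname{dist}\big(0,(A+B)x_n\big)=O\bigg(\Big(\sum_{j=1}^n\lambda_j^2\Big)^{-1/2}\bigg), \tag{3.18}$$

*where the implied constant may depend on the problem, the parameters and $x_0$.*

*Proof.* Use Lemma 3.6 with $\alpha_n=0$, and normalize $L=1$ as before. Constants may again depend on the data. Put $\eta_m=\sup_n\|x_n-y^m_n\|$, so that $\eta_m\to0$.

Fix $m$. For $n>m$, we have $\tilde v_n=(y^m_{n-1}-y^m_n)/\lambda_n\in Ty_n^m$. Lemma 3.5 with $K=0$ and $\rho^2=s_{n-1}-s_m$ shows that $\tilde v_n\to0$. Hence

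$$\|y_n^m-R_1y^m_n\|\le\|\tilde v_n\|\to0.$$

By Lemma 2.5(i), every weak cluster point of $\{y^m_n\}_n$ belongs to $S$. If $z,z'$ are two such points, Lemma 2.5(ii) gives $\langle z-z',J(z-z')\rangle=0$, so $z=z'$. Thus $y_n^m\rightharpoonup z^m$ for some $z^m\in S$.

Weak lower semicontinuity of the norm gives $\|z^m-z^{m'}\|\le\eta_m+\eta_{m'}$. Since $S$ is closed, $z^m\to z$ for some $z\in S$. For every $f\in E^*$,

$$\limsup_{n\to\infty}|\langle x_n-z,f\rangle|\le\|f\|\big(\eta_m+\|z^m-z\|\big).$$

Letting $m\to\infty$, we conclude that $x_n\rightharpoonup z$.

To prove (3.18), let $n$ be large, and put

$$m=\lfloor\sqrt n\rfloor,\qquad W_n=\{j\le n:s_j\ge s_{n-1}-1/18\}.$$

Since $s_n=O(n^{2\varepsilon_p})$, (3.9) gives $\eta_m\le Cs_n^{-1/2}$. Also $\limsup_n s_m/s_n\le1/2$, so $s_{j-1}-s_m\ge s_n/3$ for $j\in W_n$. Apply Lemma 3.5 to $y^m$, with $K=0$ and $\rho^2=s_n/3$. It gives

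$$\|y^m_j-y^m_{j-1}\|\le C\lambda_js_n^{-1/2},\qquad j\in W_n.$$

It follows that $\|x_i-x_j\|\le Cs_n^{-1/2}$ whenever $i,j\in W_n$ and $|\tau_i-\tau_j|\le1/3$. Now apply Lemma 3.5 to (3.10) with $\rho=1/6$:

$$V_n\le Cs_n^{-1/2}+\tfrac12\max_{j\in W_n}V_j.$$

The ratio $s_n/s_j$ tends to $1$ uniformly for $j\in W_n$. Hence $Z_n=s_n^{1/2}V_n$ satisfies $Z_n\le C+\frac34\max_{j\le n}Z_j$ for all large $n$, and so $\{Z_n\}$ is bounded. Finally, (3.10) gives $\|v_n\|\le(1+\lambda_n)V_n$ with $v_n\in Tx_n$. This proves (3.18). □

The right side of (3.18) is $O((\log n)^{-1/2})$ for $\beta=1/2$, and $O(n^{-(1/2-\beta)})$ for $\beta<1/2$. It has the order of the Brézis–Lions estimate [5] for the proximal point algorithm in Hilbert space with the same step sizes.

For strong convergence we add an anchor. Its weight is negligible compared with $\lambda_n^2$, so it is too weak to stabilize the iteration in a Hilbert space (Example 5.2).

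---

**Algorithm 2:** Halpern type forward-backward algorithm for the accretive inclusion problem

**Step 0.** Choose $\lambda$, $\beta$ and $x_0$ as in Algorithm 1, and put $\lambda_n=\lambda n^{-\beta}$. Choose $u\in E$ and $\{\alpha_n\}\subset[0,1]$. Set $n=1$.

**Step 1.** Compute

$$x_n=J^B_{\lambda_n}\big(\alpha_nu+(1-\alpha_n)x_{n-1}-\lambda_nAx_{n-1}\big).$$

Replace $n$ by $n+1$ and repeat Step 1.

---

**Theorem 3.8.** *Let Assumption 3.1 hold. If $\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n^2\to0$, then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $Qu=\lim_{t\to\infty}R_tu\in S$.*

For example, $\alpha_n=1/((n+1)\log(n+1))$ is admissible.

*Proof.* By (3.9), it suffices to prove that $y_n:=y_n^m\to Qu$ for each fixed $m$. This bounded sequence satisfies (3.5) for $n>m$, with $\tilde v_n\in Ty_n$ and errors $\alpha_n(u-y_{n-1})=o(\lambda_n^2)$. For every fixed $\rho\ge\lambda_{m+1}$, Lemma 3.5 gives

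$$\limsup_{n\to\infty}\frac{\|y_n-y_{n-1}\|}{\lambda_n}\le\frac3\rho\sup_{i,j}\|y_i-y_j\|.$$

Letting $\rho\to\infty$, we obtain $\tilde v_n\to0$.

Put $z_t=R_tu$ and $z=Qu$. Since $(u-z_t)/t\in Tz_t$, accretivity gives

$$\langle u-z_t,J(y_n-z_t)\rangle\le t\langle\tilde v_n,J(y_n-z_t)\rangle.$$

Let $n\to\infty$ and then $t\to\infty$. By Lemma 2.5(iii) and (2.2),

$$\limsup_{n\to\infty}\langle u-z,J(y_n-z)\rangle\le0. \tag{3.19}$$

Put $w_n=\alpha_nu+(1-\alpha_n)y_{n-1}$. Then $w_n-y_{n-1}\to0$, so (3.19) also holds with $w_n$ in place of $y_n$. For $n>m$, nonexpansiveness and (2.1) give

$$\|y_n-z\|^p\le\|w_n-z\|^p\le(1-\alpha_n)\|y_{n-1}-z\|^p+p\alpha_n\langle u-z,J(w_n-z)\rangle.$$

Lemma 2.6 shows that $y_n\to z$. □

## 4. Theoretical applications

In this section $E$ satisfies (A1), and $\{\lambda_n\}$ is as in Algorithm 1. Let $Z\subset E$ be a nonempty closed convex set that is a *sunny nonexpansive retract* of $E$. Equivalently (see [2]), there is a retraction $Q_Z:E\to Z$ such that

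$$\langle x-Q_Zx,J(y-Q_Zx)\rangle\le0,\qquad x\in E,\ y\in Z. \tag{4.1}$$

Examples are $E$ itself, the positive cone and order intervals. For the last two, $Q_Z$ is pointwise truncation.

### 4.1. The case of the variational inequality problem

Given $A:Z\to E$, consider the problem studied in [2]:

$$\text{find } z\in Z\text{ such that }\langle Az,J(y-z)\rangle\ge0\quad\text{for all }y\in Z. \tag{4.2}$$

**Theorem 4.1.** *Let $E$, $Z$ and $\{\lambda_n\}$ be as above. Suppose that $A:Z\to E$ is accretive and Lipschitz continuous, and that (4.2) has a solution. Then, for every $x_0\in Z$, the sequence*

$$x_n=Q_Z(x_{n-1}-\lambda_nAx_{n-1})$$

*converges weakly to a solution of (4.2). If $u\in E$ and $\{\alpha_n\}$ is as in Theorem 3.8, then the sequence*

$$x_n=Q_Z\big(\alpha_nu+(1-\alpha_n)x_{n-1}-\lambda_nAx_{n-1}\big)$$

*converges strongly to a solution of (4.2).*

*Proof.* For $x\in Z$, define

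$$Bx=\{v\in E:\langle v,J(y-x)\rangle\le0\text{ for all }y\in Z\},$$

and put $Bx=\emptyset$ for $x\notin Z$. Adding the defining inequalities at two points shows that $B$ is accretive. Its values are cones, and $x-Q_Zx\in B(Q_Zx)$ by (4.1). Hence $B$ is $m$-accretive and $J_h^B=Q_Z$ for all $h>0$. The zeros of $A+B$ are exactly the solutions of (4.2). Apply Theorems 3.7 and 3.8. □

### 4.2. The case of the fixed point problem

A mapping $U:Z\to Z$ is a *pseudocontraction* if $I-U$ is accretive.

**Theorem 4.2.** *Let $E$, $Z$ and $\{\lambda_n\}$ be as above, with $\lambda\le1$. Let $U:Z\to Z$ be a Lipschitz pseudocontraction with a fixed point. Then, for every $x_0\in Z$, Mann's iteration*

$$x_n=(1-\lambda_n)x_{n-1}+\lambda_nUx_{n-1}$$

*converges weakly to a fixed point of $U$, and $\|x_n-Ux_n\|=O(s_n^{-1/2})$.*

*Proof.* Take $A=I-U$ and $B$ as in the preceding proof. For $x\in Z$, the point $x-\lambda_nAx$ belongs to $Z$ and is fixed by $Q_Z$. Hence Algorithm 1 is Mann's iteration, and the zeros of $A+B$ are the fixed points of $U$. Since $\|x_n-Ux_n\|=\|x_{n+1}-x_n\|/\lambda_{n+1}$, Theorem 3.7 gives both assertions. □

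**Remark 4.3.** Chidume and Mutangadura [8] constructed a Lipschitz pseudocontraction of the Euclidean disc for which Mann's iteration fails to converge. So Theorem 4.2 is false for $p=2$. Since $L_p(0,1)$ contains an isometric copy of the Euclidean plane, their example also shows that $Z$ cannot be an arbitrary closed convex set.

## 5. Examples

Let $\Theta(a,b)=(-b,a)$ denote the rotation of $\mathbb R^2$ by a right angle.

**Example 5.1** (Assumption 3.1 does not imply cocoercivity). On $\ell_p^2$, put

$$A=\Theta+\gamma I,\qquad\gamma=-\min_{\|x\|=1}\langle\Theta x,Jx\rangle.$$

This operator is linear, accretive and invertible. At a minimizer $x$ we have $\langle Ax,Jx\rangle=0$ and $Ax\ne0$. Thus $A$ is not inverse strongly accretive of any order. By strict convexity of $\|\cdot\|^p$, we also have $\|x-\lambda Ax\|>\|x\|$ for every $\lambda>0$.

**Example 5.2** (the condition $p\ne2$ is necessary). On $\ell_2^2$, take $A=\Theta$, $B=0$, $u=0$ and $x_0\ne0$. Then $S=\{0\}$, and (3.7) gives

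$$\|x_n\|^2=\big((1-\alpha_n)^2+\lambda_n^2\big)\|x_{n-1}\|^2.$$

If $\alpha_n=0$, no choice of step sizes gives convergence to the solution. If $\sum\lambda_n^2=\infty$ and $\alpha_n=o(\lambda_n^2)$, then $\|x_n\|\to\infty$. The same computation applies to multiplication by $i$ on a complex $L_p$ space, so the scalars must be real.

The accretive formulation is also essential. Regard $\Theta$ as a monotone operator from $\ell_p^2$ to its dual, and consider the forward step $Jx_n=Jx_{n-1}-\lambda_n\Theta x_{n-1}$. Pairing with $x_{n-1}$ gives $\|x_n\|\ge\|x_{n-1}\|$ for every $p$. This also holds for the normalized duality mapping. Hence the correction step in [24, 27] cannot simply be omitted.

**Example 5.3** (the condition $\beta\le1/2$ is necessary). On $L_p(0,2\pi)$, let $A=0$, and let $Bx=x'$ on the periodic functions in $W^{1,p}$. Since $-B$ generates the translation group, $B$ is $m$-accretive. Its zeros are the constants. Starting from $x_0(t)=\cos t$, the iteration (1.2) gives

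$$x_n(t)=\operatorname{Re}(c_ne^{it}),\qquad c_n=\prod_{j=1}^n(1+i\lambda_j)^{-1}.$$

If $\sum\lambda_j^2<\infty$, then $\inf_n|c_n|>0$. The iterates stay in the plane spanned by $\cos t$ and $\sin t$ and are bounded away from $0$. So none of their weak cluster points is a solution.

## 6. Conclusions

In separable real $L_p$ spaces with $1<p<\infty$ and $p\ne2$, the forward-backward algorithm with step sizes $\lambda/\sqrt n$ converges weakly for every solvable inclusion formed by a Lipschitz accretive operator and an $m$-accretive operator. Each iteration uses one evaluation and one resolvent, and the step sizes are independent of the problem. A small anchor term gives strong convergence. Both results follow from a cancellation that makes the explicit method track the implicit one, and that fails in Hilbert space.

We have not optimized $\varepsilon_p$. The full range of admissible exponents $\beta$ remains open, as does the behaviour of small constant step sizes.
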